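# Least squares with an unknown error distribution: a classification of admissibility for designs of large rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fixed-design linear model with an intercept whose errors are known only to be iid with mean zero and finite variance. We determine exactly which designs of rank at least an absolute constant allow a single estimator to have smaller same-X squared error risk than least squares for every coefficient vector and every error distribution. All of them do, unless the rows are linearly independent, their only dependence is that at most three rows appear twice, or their only dependence is one parallelogram. For these exceptional designs, of any rank, an estimator that is never worse than least squares equals it almost everywhere. No condition on leverage is needed, and one residual degree of freedom can suffice. The improved fitted values are invariant to invertible linear transformations of the design matrix. We do not compute the rank threshold, and the guaranteed improvement depends on the design and may be small.

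## 1 Introduction

We ask when shrinkage can be guaranteed to improve on least squares in the model

$$Y=X\beta+\varepsilon. \tag{1}$$

Here $X\in\mathbb R^{n\times p}$ is nonrandom and has a column of ones, and $p$ may exceed $n$. The entries of $\varepsilon$ are iid from an unknown distribution with mean zero and variance $\sigma^2\in(0,\infty)$.

Let $V$ be the column space of $X$ and $r$ its dimension. Let $P$ and $P_1$ be the orthogonal projections onto $V$ and onto the constant vectors. The target is $\mu=X\beta$, and the risk of an estimator $\hat\mu$ is $\mathbb E\|\hat\mu-\mu\|^2$. The least-squares fit $PY$ has risk $r\sigma^2$.

Ham and Rothman (2023) studied the fit $\gamma PY+(1-\gamma)P_1Y$, which does not depend on how the predictors are coded. They showed under (1) alone that the best $\gamma$ improves on least squares. That value depends on $\sigma^2$ and $\delta=\|\mu-P_1\mu\|$, and their results for an estimated $\gamma$ are asymptotic and assume at least four moments. They also pointed out that $\sigma^2$ cannot be estimated without further assumptions when $r=n$, and they reported a referee's suggestion to estimate it from repeated rows of $X$.

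Which designs, then, carry enough information about the errors for shrinkage to be safe? With normal errors and $r\ge3$, any one residual degree of freedom is enough (James and Stein, 1961).

We answer the question under (1) for all designs whose rank exceeds an absolute constant, and the answer is different. In an otherwise saturated design, duplicating one, two or three rows is not enough. Duplicating four rows is enough, and so is observing one row three times. A design with one residual degree of freedom is enough unless its rows $X_i$ satisfy $X_i=X_j$ or $X_i+X_j=X_k+X_l$ for distinct indices.

## 2 An invariant shrinkage method for unknown error distributions

### 2.1 Method description

Call $v\in\mathbb R^n$ a *relation* if $X'v=0$. The entries of a relation sum to zero, and $v'Y=v'\varepsilon$. For a set $J$ of rows, let $V_J=\{u_J:u\in V\}$. This is the orthogonal complement in $\mathbb R^J$ of the relations supported on $J$.

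We choose a set $J$, a relation $v$ supported on $J$, and a matrix $\Lambda$ with $\Lambda1=0$. For $y\in\mathbb R^J$, put

$$x=v'y,\qquad w=\|\Lambda y\|,\qquad \kappa=\frac{x^2}{x^2+w^2}.$$

Throughout, $0/0=0$. The ratio $\kappa$ compares noise with signal and plays the part of $1-\gamma$. We also choose a shrinkage direction $f:\mathbb R^J\to V_J$ that satisfies

$$\|f(y)\|\le C_X\,\kappa\,(x^2+w^2)^{1/2} \tag{2}$$

for a constant $C_X$. Let $H:V_J\to V$ be linear with $(Hu)_J=u$. Our estimator is

$$\tilde\mu=PY-\lambda Hf(Y_J), \tag{3}$$

where $\lambda>0$ is a small constant.

Section 4 selects the ingredients from $V$ alone, so (3) is unchanged when $X$ is multiplied on the right by an invertible matrix. The estimator is continuous, takes values in $V$, and is equivariant under changes of the origin and scale of the response.

### 2.2 Related work

Stein (1956) and James and Stein (1961) established inadmissibility for normal errors. Cellier, Fourdrinier and Robert (1989) used a residual vector to improve simultaneously for all spherically symmetric error distributions, but iid errors are spherically symmetric only when they are normal.

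For independent nonnormal coordinates, Shinozaki (1984) and Fathi, Goldstein, Reinert and Saumard (2022) obtained improvements under conditions on the error distribution or its moments. The small-noise expansions of Ullah, Srivastava and Chandra (1983) show how skewness and leverage enter the risk of Stein rules. We know of no earlier classification of designs under (1).

We use three older ideas:

- Functions of the residuals can improve on a sample mean for a known nonnormal distribution (Kagan, Linnik and Rao, 1965).
- Exchangeable pairs can replace integration by parts (Stein, 1986).
- Admissibility can be proved with slowly varying priors in at most two dimensions (Blyth, 1951; Brown, 1971).

## 3 Theoretical properties of the method

Let $e_i$ denote the $i$th coordinate vector. We call $X$ **exceptional** if its space of relations is one of the following:

1. the zero space;
2. the span of one, two or three vectors $e_i-e_j$ with disjoint supports;
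3. the span of one vector $e_i+e_j-e_k-e_l$ with four distinct indices.

**Proposition 1.** *There is an absolute constant $r_0$ with the following property. Suppose that $X$ has a column of ones, has rank $r\ge r_0$, and is not exceptional. Then there are an estimator of the form (3) and a constant $c_X>0$ such that, for every $\beta$ and every error distribution allowed in (1),*

$$\mathbb E\|\tilde\mu-\mu\|^2\le r\sigma^2-c_X\,\mathbb E\frac{(\varepsilon_1-\varepsilon_2)^4}{(\delta+|\varepsilon_1-\varepsilon_2|)^2}<r\sigma^2 .$$

Sections A.1 and A.2 of the Supplementary material give the proof. The threshold $r_0$ does not depend on $n$, on the leverages, or on how close $X$ is to an exceptional design. The errors may be skewed or discrete, and they may have no moment beyond the second.

**Proposition 2.** *Suppose that $X$ has a column of ones and is exceptional, of any rank. Let $\hat\mu$ be a measurable estimator whose risk is at most $r\sigma^2$ for every $\beta$ and every error distribution that is a mean-zero finite mixture of nondegenerate normal distributions. Then $\hat\mu(y)=Py$ for Lebesgue almost every $y$.*

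Section A.3 gives the proof. No invariance or smoothness of $\hat\mu$ is assumed. Estimators that agree almost everywhere have equal risks whenever the errors have a density, so the two propositions give the classification.

**Proposition 3.** *Consider (1) with the error distribution ranging over all mean-zero, finite-variance distributions that have a density. If $r\ge r_0$, then least squares is admissible if and only if $X$ is exceptional.*

**Remark 1.** Some lower bound on the rank is necessary. For $r\le2$, least squares is admissible under normal errors with known variance (Stein, 1956).

## 4 Selection of the rows and the shrinkage direction

A *block* is a set of four rows on which $|v_i|\le1$, together with a unit vector $u\in V_J$ supported on those rows and orthogonal to $1$, $v$ and $v^2=(v_i^2)$. Orthogonality to $v^2$ cancels the leading effect of skewness.

Every construction uses $K$ disjoint blocks. Their vectors $u_1',\dots,u_K'$ are rows of $\Lambda$, and no other row of $\Lambda$ involves the observations in a block. Define

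$$f_{\rm blk}(y)=\frac{\kappa}{K}\sum_{k=1}^K(u_k'y)\,u_k .$$

This is a James–Stein term. It can lose when the errors have rare large outliers, so three of the constructions add a term $f_0$ that gains in that situation.

Fix $r$ linearly independent rows, called *basis rows*. Expressing any other row in terms of them gives an *elementary relation*, and these form a basis for the relations. We relabel rows when convenient. The absolute constants $\eta,K_1,K_2,K_3,L,\nu$ and the weights $M,\lambda_*$ are chosen in Section A.2.

### 4.1 A long relation

Suppose that an elementary relation $v$ has at least $L$ nonzero entries. Let $J$ be its support, so that $V_J=v^\perp$. Scale $v$ so that $v_1=\max_i|v_i|=1$. Any four rows of $J$ can carry a block, since $u$ is subject to only three linear constraints.

**Construction I.** Take $K_2$ blocks, half with all $v_i>\eta$ and half with all $v_i<-\eta$. Give $\Lambda$ no other rows, and set $f=f_{\rm blk}$.

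**Construction II.** Take rows $1,\dots,4$ with $v_1=1$, $v_2=\rho$, $0<|\rho|<1$ and $v_3\ne0$. Among the other rows, take $K_1$ blocks with all $|v_i|\le\eta$. Add the row $(e_3-e_4)'$ to $\Lambda$. Let

$$h(x)=\int_0^x\{1-(1+s^2/w^2)^{-1/4}\}\,ds,$$

with $h(x)=x$ if $w=0$. Set $f=f_0+Mf_{\rm blk}+\lambda_*f_*$, where

$$f_0=h(x)\,\frac{e_1-e_2/\rho}{1-\rho},\qquad f_*=\kappa^2(y_3-y_4)(e_3-v_3e_1).$$

If at least $4K_1+3$ entries of $v_J$ have modulus at most $\eta$, we use Construction II with $|\rho|\le\eta$.

Otherwise Construction I is available, provided that $L\ge n_1(1+1/\eta)$ with $n_1=4K_1+2K_2+3$. To see this, suppose that fewer than $2K_2$ entries of one sign exceed $\eta$ in modulus. The entries of that sign then have total modulus less than $n_1$. Since $1'v=0$, fewer than $n_1/\eta$ entries of the other sign exceed $\eta$ in modulus. The support would then have fewer than $L$ rows.

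### 4.2 Only short relations

Now suppose that every elementary relation has fewer than $L$ nonzero entries. We select at most four of them. The set $J$ consists of all basis rows and the nonbasis rows of the selected relations. We place $K_3$ blocks on basis rows that lie outside the selected supports and are not otherwise used. There is room when $r\ge r_0=4L+4K_3+4$.

Suppose first that the nonzero entries of some elementary relation have unequal moduli. It has at least three nonzero entries, and we apply Construction II to it with $K_3$ blocks. If two entries of the same sign differ, we can take $0<\rho<1$. If not, its positive entries are equal and its negative entries are equal, and $1'v=0$ lets us take $-1+1/L\le\rho<0$.

In the remaining cases, every elementary relation can be scaled to have entries in $\{0,\pm1\}$.

**Construction III.** Suppose that two elementary relations $v$ and $\tilde v$ overlap, say $v_1=\tilde v_1=1$. Let rows 2 and 3 be their respective nonbasis rows, and let row 4 be a basis row outside both supports. Let $T$ consist of the two supports and row 4. Add the row $\tilde v'$ to $\Lambda$, and set $f=f_0+Mf_{\rm blk}$ with

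$$f_0=\kappa\,(\tilde v'y)\,\{e_1-v_2e_2-\tilde v_3e_3+(v_2+\tilde v_3-1)e_4\}.$$

**Construction IV.** Suppose that the elementary relations have disjoint supports, of sizes $s_i$, with $\sum_i(s_i-1)\ge4$. Select at most four for which this inequality still holds. Let $v$ be their sum and $T$ its support. Let $\Pi$ project onto the vectors of $V_T$ orthogonal to $1$, so that $\operatorname{tr}\Pi\ge3$. Add the rows of $\nu\Pi$ to $\Lambda$, and set $f=f_0+Mf_{\rm blk}$ with $f_0=\kappa\Pi y$.

The only case left has disjoint supports and $\sum_i(s_i-1)\le3$. Each $s_i$ is even, so these are exactly the exceptional designs. In all four constructions, $f$ takes values in $V_J$ and satisfies (2).

## 5 Examples

Admissibility here is in the sense of Proposition 3.

**One-way layouts.** With at least $r_0$ groups, the group means are admissible exactly when no group has more than two observations and at most three groups have two.

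**Unreplicated factorials.** Fit a $2^k$ factorial with every term except the highest-order interaction. There is one residual degree of freedom, and every leverage is $1-2^{-k}$. Least squares is admissible for $k=2$ and inadmissible for all large $k$.

**Nearly exceptional designs.** Suppose that $r\ge r_0$ and that the relations are spanned by $(1,\rho,-1,-\rho,0,\dots,0)'$. Least squares is admissible for $\rho=0$ and $\rho=1$, and inadmissible for every $\rho$ between them.

## 6 Discussion

For designs of large rank, the possibility of safe shrinkage is decided by the exact linear dependencies among the rows. An unbiased estimator of $\sigma^2$ is not sufficient, and small leverages are not necessary.

The constructions prove existence and are not tuned for practice. We have not computed $r_0$, and the proofs would give a large value. Our results do not cover nonexceptional designs with $3\le r<r_0$ or models without an intercept. They also do not say that the particular tuning rule of Ham and Rothman (2023) dominates least squares.

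# Supplementary material

## A Technical details

### A.1 Notation and rearrangements

We evaluate $x,w,\kappa$ and $f$ at $y=Y_J$, so $x=v'\varepsilon$. Let $a,a',a''$ be additional independent copies of an error, called *spares*, and put $\Delta=|a-a'|$. Define $G(f)=\mathbb E\,\varepsilon_J'f$ and

$$U=\mathbb E\frac{\Delta^4}{(w+\Delta)^2},\qquad A=\mathbb E\frac{\Delta^4w}{(w+\Delta)^3},\qquad B_t=\mathbb E\,\Delta^2\kappa\,1(|x|>t\Delta),$$

$$Q=\mathbb E\,w\Phi(\Delta),\qquad\text{where }\ \Phi(s)=\frac{s^2(x^2+s^2)}{(|x|+w+s)^3}.$$

The quantities $U,A,B_t,Q$ are at most $2\sigma^2$, and $A\le U$. Logarithmic differentiation shows that $\Phi$ is nondecreasing. Splitting according to whether $|x|>t\Delta$ gives

$$Q\le2A+(1+t^{-2})B_t,\qquad 0<t\le1. \tag{4}$$

Constants $c,C>0$ may change from line to line. They never depend on $\beta$ or the error distribution. Unless marked with $X$, they do not depend on $K$ or $n$.

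We often fix a list of $s$ errors and spares, and condition on its unordered values and on everything outside it. An *arrangement* assigns these values to the positions in the list. All arrangements are equally likely. Write $D$ for the range of the list, and $D_-$ for the smallest range left after deleting one value. We use three facts.

**(R)** If $\Psi_2\ge0$ and $\Psi_1$ is at most $C$ times the maximum of $\Psi_2$ over arrangements, then $\mathbb E\Psi_1\le Cs!\,\mathbb E\Psi_2$.

**(S)** Rearranging the values, or replacing them by their mean, changes $w$ by at most $\sqrt s\,\|\Lambda\|D$. It changes $x$ by at most $sD$ if $|v_i|\le1$ on the list.

**(M)** Let $u$ be supported on the list and orthogonal to $1,v,v^2$. For the listed values $z_i$, put $z_v=\sum_iv_i(z_i-\bar z)$. Then $(u'z)z_v^j$ has average zero over arrangements for $j=0,1,2$. For a unit vector $u\perp1$ on four positions, the average of $(u'z)^2$ is $\sum_i(z_i-\bar z)^2/3\ge D^2/6$.

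For (M), note that a mixed moment of the $z_i-\bar z$ depends only on which indices coincide. After contraction with vectors orthogonal to $1$, the averages for $j=1,2$ are therefore multiples of $\sum_iu_i(v_i-\bar v)^j=0$.

**Lemma 1.** *Suppose that the list contains row 1 and $v_1=1$. For $t<1/4$,*

$$\mathbb E\frac{D_-^2D^2}{(w+D)^2}\le CB_t,$$

*where $C$ depends only on $s$ and a bound on $\|\Lambda\|$.*

*Proof.* Adding the three spares to the list can only increase the left side, so assume that they belong to it. Sort the values as $z_1\le\dots\le z_s$. The pairs $(z_1,z_{s-1})$ and $(z_2,z_s)$ are disjoint. The smaller of their gaps is $D_-$, and the larger is at least $D/2$.

Put the pair with the smaller gap on $(a,a')$. Put the other pair on row 1 and $a''$. One of its two orders gives $|x|\ge D/4\ge\Delta/4$. Now apply (S) and (R). ∎

### A.2 Proof of Proposition 1

The main task is to show that $G(f)\ge c_XU$. Write $q_k=u_k'\varepsilon$ and $\theta_k=u_k'\mu$.

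**Lemma 2.** *For an absolute constant $C$,*

$$G(f_{\rm blk})\ge K^{-1}\sum_k\mathbb E\,\kappa q_k^2-CK^{-1/2}Q.$$

*Proof.* We have $KG(f_{\rm blk})=\sum_k\mathbb E\kappa q_k^2+\sum_k\theta_k\mathbb E\kappa q_k$. Take block $k$ as the list. We claim that the average of $\kappa q_k$ over arrangements has modulus at most $C\Phi(D)$. By (S), the arrangement at which $\Phi(D)$ is evaluated matters only up to a constant factor.

Let $x_0,w_0$ be the values of $x,w$ when the block's errors are replaced by their mean, and put $N_0=x_0^2+w_0^2$. Fix a small absolute constant $c$. If $D\ge c\sqrt{N_0}$, then $\Phi(D)\ge c'D$, and the claim follows from $|\kappa q_k|\le2D$.

Otherwise, view $\kappa$ as a function of $x=x_0+z_v$ and $\ell=\theta_k+q_k$. On the relevant region, $x^2+w^2$ is comparable to $N_0$, so

$$|\partial_\ell\kappa|\le C(x_0^2+D^2)N_0^{-3/2},\qquad|\partial_x^3\kappa|\le CN_0^{-3/2}.$$

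Thus $\kappa$ is a quadratic polynomial in $z_v$ plus a remainder bounded by $CD(x_0^2+D^2)N_0^{-3/2}$. By (M), the polynomial contributes nothing to the average of $\kappa q_k$. This proves the claim.

Now add $a,a'$ to the list and put the two extreme values on them. The other four values can be arranged so that $|u_k'y|\ge|\theta_k|$, because $u_k'y$ has average $\theta_k$. Monotonicity of $\Phi$, (S) and (R) give

$$|\theta_k\mathbb E\kappa q_k|\le C\,\mathbb E\,|u_k'y|\,\Phi(\Delta).$$

Finally, $\sum_k|u_k'y|\le\sqrt K\,w$. ∎

**Lemma 3.** *In Construction I, $G(f_{\rm blk})\ge cU$ if $K$ is large enough. Both $c$ and the lower bound on $K$ depend only on $\eta$.*

*Proof.* Let $W=\mathbb E\,\Delta^2(x^2+\Delta^2)/(|x|+w+\Delta)^2$, so that $W\ge Q$ and $W\ge U/2$. By Lemma 2, it suffices to show that $\mathbb E\kappa(q_+^2+q_-^2)\ge c(\eta)W$ for one block of each sign.

List their eight errors and $a,a'$. Translate and rescale the listed values to have minimum 0 and maximum 1. Then $x=\xi+\sum_iv_iz_i$, where $\xi$ does not depend on the arrangement. By (S) and (R), we need an arrangement with

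$$|x|\max(|q_+|,|q_-|)\ge c(\eta)(1+|\xi|).$$

For $|\xi|\ge16$, this follows from (M). For $|\xi|\le16$, the values, $\xi$, the coefficients and the block vectors all lie in a compact set. It is therefore enough to find, in each case, an arrangement with a nonzero left side.

Suppose that the list contains two disjoint pairs of unequal values. Put one pair in the positive block, arranged so that $q_+\ne0$. Put the other pair on $a$ and a row of the negative block. Reversing this second pair changes $x$ and leaves $q_+$ unchanged, so one order works.

Otherwise nine values are equal. Put the tenth on a row where the vector of the positive block is nonzero, or on such a row of the negative block. These choices make $q_+$ or $q_-$ nonzero and give different values of $x$, so one of them works. ∎

**Lemma 4.** *Let $0<t\le1$. Suppose that $v_1=1$ and that $|v_i|\le t/64$ on block $k$. Then $\mathbb E\kappa q_k^2\ge cB_t$, where $c$ depends only on $t$ and a bound on $\|\Lambda\|$.*

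*Proof.* List the block, row 1 and $a,a'$. Start from an arrangement with $|x|>t\Delta$. By (R), it suffices to find another with $q_k^2\ge\Delta^2/6$ and with $\kappa$ at least a constant multiple of its original value. Changing the values in the block moves $x$ by at most $tD/16$.

If $D\le8|x|/t$, leave row 1 alone, move the values of $a,a'$ into the block, and arrange the block by (M). Then $x$ changes by at most $|x|/2$, and $w$ changes by at most $C|x|$.

If $D>8|x|/t$, then $|x|$ and $\Delta$ are less than $D/8$. Exchange the value in row 1 with a value at least $D/2$ away from it. The six values now outside row 1 still include two that are at least $\Delta$ apart. Indeed, if the value of $a$ or $a'$ was used, the other is at least $D/2-\Delta$ from the old value of row 1. Put such a pair in the block and arrange it by (M). The new $|x|$ is at least $D/4$, so the new $\kappa$ is at least $cD^2/(D^2+w^2)\ge c\kappa$. ∎

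**Lemma 5.** *In Construction II, suppose that $\rho\ge\rho_0>-1$. There are $t\in(0,1/4)$ and $c,C>0$, depending only on $\rho_0$, such that $G(f_0)\ge cA-CB_t$.*

*Proof.* Condition on the errors outside rows 1 and 2. This fixes $w$, and $x=\xi+\varepsilon_1+\rho\varepsilon_2$ with $\xi$ fixed. The case $w=0$ contributes zero to both $G(f_0)$ and $A$, so assume $w>0$.

Let $m(s,s')$ be the average of $\omega(z)=(1+z^2/w^2)^{-1/4}$ over the interval with endpoints $s,s'$. Then $h(s)-h(s')=(s-s')\{1-m(s,s')\}$. Write

$$\frac{\varepsilon_1-\varepsilon_2/\rho}{1-\rho}=\frac{\varepsilon_1-\varepsilon_2}{1-\rho}-\frac{\varepsilon_2}{\rho}.$$

Symmetrize the first term by exchanging $\varepsilon_1$ and $\varepsilon_2$. Symmetrize the second by exchanging $\varepsilon_2$ with an independent copy, which has mean zero. With $b$ another independent error, this gives $G(f_0)=\frac12\mathbb E\Delta^2Z$, where

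$$Z=m(\xi+b+\rho a,\ \xi+b+\rho a')-m(\xi+a+\rho a',\ \xi+a'+\rho a).$$

*Step 1: a single outlier.* We show that there are $t_0\in(0,1/2]$ and $c>0$ such that

$$m(\rho+d_1,d_2)-m(1+d_3,\rho+d_4)\ge\frac{c\sqrt w}{(1+w)^{5/2}}\ge\frac{cw}{(1+w)^3} \tag{5}$$

whenever all $|d_i|\le t_0$, $\rho\in[\rho_0,1]$ and $w>0$.

Divide the left side by $\sqrt w/(1+w)^{5/2}$. Extend the quotient to $w=\infty$ using the kernel $-z^2/4$, and to $w=0$ using the kernel $|z|^{-1/2}$. For $|d_i|\le1/2$, the extension is lower semicontinuous. At $w=0$, Fatou's lemma handles the first average. The second average is continuous there, because its interval has an endpoint at least $1/2$ and the singularity is integrable.

Each kernel is even and strictly decreasing in $|z|$. Let $\bar m(s)$ be its average over $[0,s]$. When all $d_i=0$ and $\rho<1$, the difference of averages is

$$\frac{\bar m(|\rho|)-\bar m(1)}{1-\rho}>0.$$

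When $\rho=1$, it is $\bar m(1)$ minus the kernel at 1, which is also positive. Compactness gives (5).

*Step 2: all other configurations.* Take independent errors $b_1=b,b_2,b_3$, and put $g=\max_{i\ne j}|\xi+b_i+\rho b_j|$. Then $|b_i-b_j|\le2g$ and $|\xi+(1+\rho)b|\le3g$. Since $Z$ is symmetric in $a,a'$, assume that $d=|a'-b|\le|a-b|$. The four endpoints in $Z$ lie within $3g+2d$ of

$$\rho(a-a'),\quad0,\quad a-a',\quad\rho(a-a').$$

If $3g+2d\le t_0\Delta$, then (5), rescaled, gives $\Delta^2Z\ge c\Delta^4w/(w+\Delta)^3$.

Otherwise put $e=\max(g,d/8)$ and $t=t_0/19$, so that $e>t\Delta$. All four endpoints are $O(e)$, and $0\le1-\omega(z)\le\min(1,z^2/w^2)$. Hence

$$\Delta^2|Z|+\frac{\Delta^4w}{(w+\Delta)^3}\le C\Delta^2\frac{e^2}{e^2+w^2}. \tag{6}$$

We compare (6) with the integrand of $B_t$ at an arrangement of the five values.

- If $e=g$, put the maximizing $(b_i,b_j)$ on rows 1 and 2 and keep the spares $a,a'$. Then $|x|=e>t\Delta$.
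- If $e=d/8>g$, put $(a',b)$ on rows 1 and 2 and use $(a,b_2)$ as the spares. Then $|x|\ge d-3g\ge5e$, and the new gap between the spares lies between $3\Delta/8$ and $(1/t+10)e$.

In both cases, the right side of (6) is at most a constant times that integrand. Now apply (R). ∎

**Lemma 6.** *In Construction III, and in Construction IV with $\nu$ small enough, $G(f_0)\ge cU-CB_{1/8}$. The constants $\nu,c,C$ depend only on $L$.*

*Proof.* Write $f_0=\kappa\Xi y$ and $\vartheta=\Xi\mu_J$. List the at most $4L$ errors on $T$, and let $\Gamma(z)$ be the average of $\varepsilon'f_0$ over arrangements of their values $z$. Adding a constant to $z$ does not change $\Gamma$.

Let $w_0$ be the value of $w$ when $z=0$. Then $\|\vartheta\|\le Cw_0$. Also $\vartheta$ is orthogonal to $1,v,v^2$: it is zero in Construction III, and $v^2=1$ on $T$ in Construction IV.

*Step 1: a single outlier.* We claim that

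$$\Gamma(se_1)\ge cs^4/(w_0+|s|)^2,\qquad s\in\mathbb R. \tag{7}$$

In Construction III, only an outlier in row 1 contributes, and $|T|\,\Gamma(se_1)=s^4/(2s^2+w_0^2)$.

In Construction IV, homogeneity lets us take $s=1$. Put $\pi_j=\Pi_{jj}$, $N_0=1+w_0^2$ and $N_j=N_0+\nu^2(2\vartheta_j+\pi_j)$. Since $\sum_j\vartheta_j=0$,

$$|T|\,\Gamma(e_1)=\sum_{j\in T}\frac{\vartheta_j+\pi_j}{N_j}=\frac1{N_0}\Big\{\operatorname{tr}\Pi-\sum_{j\in T}\frac{\nu^2(\vartheta_j+\pi_j)(2\vartheta_j+\pi_j)}{N_j}\Big\}.$$

We have $N_0\ge1+\nu^2\|\vartheta\|^2$. Thus $N_j=N_0\{1+O(\nu)\}$, and the last sum is at most $2+O(\nu)$, uniformly in $\vartheta$ and $w_0$. As $\operatorname{tr}\Pi\ge3$, (7) holds for small $\nu$. Fix such a $\nu\le1$.

*Step 2: perturbation.* On $\|z\|_\infty\le D$, the function $\Gamma$ has Lipschitz constant at most $CD^3/(w_0+D)^2$. To check this, fix a large constant $C'$.

If $w_0\le C'D$, use that $\|f_0\|\le C|x|$ and that $f_0$ is Lipschitz. The latter holds because $f_0$ is homogeneous of degree one in $(x,\Lambda y)$ and has bounded derivative away from the origin.

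If $w_0>C'D$, subtract $(z'\vartheta)x^2/w_0^2$, whose average is zero by (M). What remains to be averaged is

$$\kappa\,z'\Xi z+(z'\vartheta)\frac{x^2(w_0^2-x^2-w^2)}{w_0^2(x^2+w^2)}.$$

Here $w_0^2-x^2-w^2$ is $O(w_0D)$ and has gradient $O(w_0)$. So the displayed expression has gradient $O(D^3/w_0^2)$.

After translation, $z$ is within $D_-$, in each coordinate, of a vector whose only nonzero entry is $\pm D$. Therefore

$$\Gamma(z)\ge\frac{cD^4-CD_-D^3}{(w_0+D)^2}\ge\frac{cD^4/2-CD_-^2D^2}{(w_0+D)^2}.$$

By (S), $w_0+D$ is comparable to $w+D$. Lemma 1 bounds the expectation of the negative term. For the positive term, add $a,a'$ to the list and put the extreme values in $T$. Then (R) gives $\mathbb ED^4/(w+D)^2\ge cU$. ∎

**Lemma 7.** *In Construction II, $G(f_*)\ge c_XU-C_X(A+B_t)$ for $0<t<1/4$.*

*Proof.* All constants in this proof may depend on $X$. List all errors on $J$ and the three spares. Let $\Gamma$ be the average of $(\varepsilon_J-a1)'f_*$ over arrangements. Then $\mathbb E\Gamma=G(f_*)$, and translating the list leaves $\Gamma$ unchanged. Put $w_0=\|\Lambda\mu_J\|$, so that $w+D$ is comparable to $w_0+D$.

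Suppose first that $w_0=0$ and the list has one nonzero value, $\pm D$. Only arrangements with that value in row 3 contribute, and $\Gamma=cD^2$ with $c>0$ because $v_3\ne0$. The map $f_*$ is Lipschitz in $(x,\Lambda y)$. It also satisfies $\|f_*\|\le Cx^4/(x^2+w^2)^{3/2}$, and $|x|\le CD$. Hence in general

$$\Gamma\ge cD^2-CD(D_-+w_0),\qquad|\Gamma|\le CD^5/(w_0+D)^3.$$

Use the first inequality when $w_0/D$ is below a small constant, and the second otherwise. In both cases,

$$\Gamma\ge\frac{cD^4}{(w_0+D)^2}-\frac{CD^4w_0}{(w_0+D)^3}-\frac{CD_-^2D^2}{(w_0+D)^2}.$$

The first term has expectation at least $cU$, and Lemma 1 bounds the third. For the second, put the extreme values on $a,a'$. The remaining values can be arranged so that $w\ge w_0$, because $\Lambda y$ has average $\Lambda\mu_J$. By (R), the expectation of the second term is at most $CA$. ∎

*Proof of Proposition 1.* Suppose that $G(f_0)\ge c_1A'-C_1B_t$, where $A'$ is $A$ or $U$, and that $|v_i|\le t/64$ on the blocks. Lemmas 2 and 4 and (4) give

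$$G(f_0+Mf_{\rm blk})\ge(c_1-CMK^{-1/2})A'+(cM-C_1-CMK^{-1/2})B_t.$$

The constants do not depend on $K$, because $\|\Lambda\|\le\sqrt2$ in Construction II and $\|\Lambda\|\le\sqrt L$ in Constructions III and IV. Choosing first $M$ and then $K$ large gives

$$G(f_0+Mf_{\rm blk})\ge c_1A'/2+B_t. \tag{8}$$

We choose the constants in the following order.

1. Apply Lemma 5 with $\rho_0=-1/2$, set $\eta=t/64$, and choose $K_1$ so that (8) holds.
2. Choose an even $K_2$ by Lemma 3, and then $L$ as in Section 4.1.
3. Apply Lemma 5 with $\rho_0=-1+1/L$, and apply Lemma 6. The blocks of Section 4.2 have $v_i=0$, so one $K_3$ gives (8) in all its cases.

None of these choices depends on $X$, so $r_0$ is absolute. Constructions I, III and IV now satisfy $G(f)\ge cU$. In Construction II, (8) and Lemma 7 give $G(f)\ge c_XU$ once $\lambda_*>0$ is small enough, depending on $X$.

It remains to bound the cost of the correction. List all errors on $J$ and $a,a'$. Since $1'v=0$, we have $|x|\le C_XD$. By (2), (S) and (R),

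$$\mathbb E\|Hf\|^2\le C_X\mathbb E\frac{x^4}{x^2+w^2}\le C_X\mathbb E\frac{D^4}{(w+D)^2}\le C_XU. \tag{9}$$

The errors outside $J$ have mean zero and are independent of $f(Y_J)$. Since $Hf\in V$, it follows that $\mathbb E(P\varepsilon)'Hf=G(f)$. Hence

$$\mathbb E\|\tilde\mu-\mu\|^2=r\sigma^2-2\lambda G(f)+\lambda^2\mathbb E\|Hf\|^2\le r\sigma^2-\lambda c_XU$$

for a sufficiently small $\lambda$ that depends only on $X$.

Finally, $\Lambda1=0$ gives $w\le C_X(\delta+D)$. The last inequality in (9) then implies $U\ge c_X\mathbb E\Delta^4/(\delta+\Delta)^2$. This is positive because $\sigma^2>0$. ∎

### A.3 Proof of Proposition 2

Write $g(y)=\hat\mu(y)-Py$. Each coset $y+V$ carries Lebesgue measure. We first treat discrete errors.

**Lemma 8.** *Let $X$ be exceptional, and let $g_0:\mathbb R^n\to\mathbb R^n$ be bounded and measurable on each coset. Suppose that whenever $b$ has iid entries from a finitely supported distribution with mean $m$,*

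$$\mathbb E\{2(Pb-m1)'g_0(\mu+b)+\|g_0(\mu+b)\|^2\}\le0\quad\text{for almost every }\mu\in V. \tag{10}$$

*Then $g_0=0$ almost everywhere on every coset.*

*Proof.* For a fixed support, the left side of (10) is a polynomial in the probabilities. We can therefore use one null set for all choices of them.

Let $v^{(l)}$ be the relations in the definition of an exceptional design, and call $v^{(l)\prime}y$ the residuals of $y$. We use induction on the number $k$ of nonzero residuals. For $k=0$, take $b=0$ in (10).

*Step 1: isolating one pattern of outliers.* Let $k\ge1$, and fix distinct positive numbers $a_1,\dots,a_d$. For $\alpha\in\{0,1,2,3\}^d$ with $\sum_i\alpha_i=k$, say that $y$ has type $\alpha$ if it has $k$ nonzero residuals, of which $\alpha_i$ have modulus $a_i$. Each type consists of finitely many cosets.

For $s\in\{\pm1\}^d$, let $\mathcal B(\alpha,s)$ consist of the vectors with $k$ nonzero entries, lying in the supports of $k$ different relations, of which $\alpha_i$ equal $s_ia_i$. Put

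$$F_{\alpha,s}(\mu)=\sum_{b\in\mathcal B(\alpha,s)}\{2(Pb)'g_0(\mu+b)+\|g_0(\mu+b)\|^2\}.$$

In (10), put mass $\epsilon p_i$ at $s_ia_i$ and the remaining mass at zero. Then $m=O(\epsilon)$. A sample with at most $k$ nonzero entries has fewer than $k$ nonzero residuals unless it belongs to some $\mathcal B(\alpha,s)$. By the induction hypothesis, such a sample contributes zero for almost every $\mu$. Dividing by $\epsilon^k$ and letting $\epsilon\to0$ gives

$$\sum_\alpha p_1^{\alpha_1}\cdots p_d^{\alpha_d}F_{\alpha,s}(\mu)\le0\qquad\text{for all }p_i>0.$$

Suppose that $g_0$ fails to vanish almost everywhere on some type. Take the lexicographically largest such $\alpha$. Set $p_i=t^{4^{-i}}$ and let $t\to\infty$ to obtain

$$F_{\alpha,s}(\mu)\le0\quad\text{for every }s\text{ and almost every }\mu. \tag{11}$$

*Step 2: balance.* For $y$ of type $\alpha$, call $(s,b)$ a *source* if $b\in\mathcal B(\alpha,s)$ and $y-b\in V$. Sources exist, and

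$$\sum_{\text{sources}}Pb=0. \tag{12}$$

For duplicated rows, each $s$ determines exactly one $b$, and replacing $s$ by $-s$ changes the sign of $Pb$. For the parallelogram relation $v$, the possible vectors are $b=(v'y)v_je_j$ for the four rows $j$ in its support. They occur equally often, and their sum is a multiple of $v$.

*Step 3: two dimensions.* Let $S$ be the union of the supports of the relations. Let $E$ consist of the vectors in $V$ that are supported on $S$ and orthogonal to $1$. For an exceptional design, $\dim E\le2$. The orthogonal complement $E'$ of $E$ in $V$ is spanned by $1_S$ and the $e_i$ with $i\notin S$. For $b\in\mathcal B(\alpha,s)$, the projection

$$P_{E'}b=|S|^{-1}\Big(\sum_i\alpha_is_ia_i\Big)1_S=:c_s$$

depends only on $s$.

Let $\chi$ be the indicator of a ball in $E'$. For large $R$, define $\zeta$ on $E$ to be 1 for $\|z\|\le R$, to be 0 for $\|z\|\ge R^2$, and to be $2-\log\|z\|/\log R$ in between. Multiply (11) by $\chi(P_{E'}\mu+c_s)\zeta(P_E\mu)^2$, integrate, and sum over $s$. Substituting $y=\mu+b$ gives

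$$\int_{\text{type }\alpha}\chi(P_{E'}y)\sum_{\text{sources}}\zeta(P_E(y-b))^2\{2(Pb)'g_0(y)+\|g_0(y)\|^2\}\,dy\le0.$$

Let $\zeta_+$ and $\zeta_-$ be the largest and smallest values of $\zeta(P_E(y-b))$ over the sources of $y$. By (12), the inner sum is at least

$$\zeta_+^2\|g_0\|^2-C\zeta_+(\zeta_+-\zeta_-)\|g_0\|\ge\tfrac12\zeta_+^2\|g_0\|^2-C(\zeta_+-\zeta_-)^2,$$

with constants that do not depend on $R$.

The difference $\zeta_+-\zeta_-$ vanishes unless $R/2\le\|P_Ey\|\le2R^2$. On that set it is at most $C/(\|P_Ey\|\log R)$. Since $\dim E\le2$,

$$\int_{\text{type }\alpha}\chi\,\zeta_+^2\|g_0\|^2\,dy\le C/\log R.$$

Let $R\to\infty$ and then enlarge the ball. This shows that $g_0=0$ almost everywhere on type $\alpha$, a contradiction. The numbers $a_i$ were arbitrary, so the induction is complete. ∎

*Proof of Proposition 2.* Let $b$ and $m$ be as in Lemma 8, and let $Z\sim N(0,I_n)$ be independent of $b$. For $\tau>0$, the data $\mu+b+\tau Z$ follow (1) with mean $\mu+m1\in V$ and normal mixture errors.

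Put $g_\tau(y)=\mathbb Eg(y+\tau Z)$. This exists for every $y$, because the risk is finite when $b$ has entries drawn uniformly from the coordinates of $y$. The risk assumption and Jensen's inequality, applied conditionally on $b$, give

$$\mathbb E\|Pb-m1+g_\tau(\mu+b)\|^2\le\mathbb E\|Pb-m1\|^2+r\tau^2. \tag{13}$$

For that same choice of $b$, we have $\Pr(b=y)\ge n^{-n}$. So (13) implies

$$\sup_{\mu\in V}\|g_\tau(\mu+y)\|\le C_n(\|y\|+\tau). \tag{14}$$

For $\tau\le1$, the restrictions of $g_\tau$ to the cosets therefore lie in a product of weak-star compact balls of $L^\infty$ spaces. Let $g_0$ be any cluster point as $\tau\to0$. Integrate (13) against a nonnegative test function on $V$ and use weak lower semicontinuity of the squared $L^2$ norm. This shows that $g_0$ satisfies (10).

By Lemma 8, every cluster point is zero. Hence $g_\tau\to0$ weak-star on every coset. By (14), Fubini's theorem and dominated convergence, $g_\tau\to0$ as a distribution on $\mathbb R^n$. On the other hand, $g$ is integrable against a normal density, so its Gaussian smoothings $g_\tau$ converge to $g$ locally in $L^1$. Therefore $g=0$ almost everywhere. ∎

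## References

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Cellier, D., Fourdrinier, D., and Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. *J. Multivariate Anal.* 29, 39–52.

Fathi, M., Goldstein, L., Reinert, G., and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50, 2737–2766.

Ham, D. and Rothman, A. J. (2023). Fitted value shrinkage. arXiv:2307.03317.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. *Sankhyā A* 27, 405–406.

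Shinozaki, N. (1984). Simultaneous estimation of location parameters under quadratic loss. *Ann. Statist.* 12, 322–335.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1, 197–206.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics.

Ullah, A., Srivastava, V. K., and Chandra, R. (1983). Properties of shrinkage estimators in linear regression when disturbances are not normal. *J. Econometrics* 21, 389–402.
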